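# On the Price of Inter-Event Times in $\mathcal L_2$-Gain Preserving Control of Linear Loops with a Zero-Frequency Peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much $\mathcal L_2$-gain is lost when a given linear state feedback is implemented with an event-triggered zero-order hold. We consider loops whose gain is attained at a nondegenerate zero-frequency peak and is sensitive to scaling of the feedback. The disturbance must reach the feedback signal through a right-invertible minimum-phase channel of relative degree $r$, no larger than that of the control input. It is shown that no causal triggering rule with a positive minimum inter-event time keeps the exact gain, even locally and with an arbitrary bias. For a fixed bias, average inter-event time $\tau$ and burst allowance $b$, the least possible loss has order exactly $\tau^{2r+b}$. If bursts are unrestricted, an explicit rule keeps the exact gain for all disturbances, while its cumulative number of transmissions never exceeds that of periodic sampling with a fixed small period.

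## 1 Introduction

An event-triggered controller is commonly designed in two steps. A continuous-time feedback is chosen first, and a triggering rule is then sought that retains its properties while keeping transmissions apart. For stabilization, reference [10] shows that both goals can be met. Disturbances change the picture, since they can make the instants of a relative-threshold rule accumulate [2].

Reference [4], by Ghodrat and Marquez, retains the continuous-time local $\mathcal L_2$-gain bound together with a positive minimum inter-event time. Extending an assumption of [11], it requires the disturbance to be bounded by a function of the state that is small enough for robust stability. It also enlarges inter-event times over a prescribed horizon, at the cost of a bias term. Reference [5] removes the bound on the disturbance, but certifies only levels strictly above the continuous-time one. References [3], [9] enforce a waiting time and give sufficient conditions relating it to the gain. These results leave open whether any loss of gain is unavoidable.

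When the controller may be redesigned, reference [8] matches optimal periodic $\mathcal H_\infty$ control without sampling faster. The closest lower bound known to us is that of [1]. In discrete time, and under regularity assumptions on the scheduler, it shows that event triggering cannot improve on both the gain and the rate of optimal periodic control. We share with [1] the idea of perturbing a worst-case disturbance after each transmission. Our benchmark, however, is the continuous-time loop, and our rules are only assumed to be deterministic and causal.

Our first contribution is a lower bound for the loops described in Assumptions 2.1–2.3, which include $\dot x=u+w$, $u=-x$, $z=x$. A rule that nearly preserves the gain can be forced into a burst of transmissions by a small disturbance satisfying $|w|\le c_0|x|$, for a suitable $c_0$. Thus the smallness condition on the disturbance in [4] cannot be dropped. For the scalar loop we find the exact threshold on $c_0$.

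Our second contribution is a rule that attains the order of this bound. For a fixed bias, the results are as follows.

| Constraint on the sampling instants | Least loss of gain as $\tau\to0$ |
|---|---|
| On the grid $\tau\mathbb Z$ | at least of order $\tau^{2r}$ |
| At least $\tau$ apart | of order $\tau^{2r+1}$ |
| Average spacing $\tau$, burst allowance $b$ | of order $\tau^{2r+b}$ |
| $t_i\ge i\tau$ for every $i$ | none |

The rule combines three known devices: a waiting time [3], [9], a triggering function sensitive to the direction of the error [5], and a token bucket, used for event-triggered control in [12].

Section 2 states the problem. Sections 3 and 4 give the lower bounds and the matching design, and Section 5 contains examples. The longer proofs are collected in the Appendix.

## 2 Preliminaries and Problem Statement

### 2.1 Notation and Definitions

We consider the system
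$$\dot x=Ax+Bu+Dw,\qquad z=Hx,\qquad u(t)=Kx(t_i)\quad\text{for }t\in[t_i,t_{i+1}),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and measurement error $e(t)=x(t_i)-x(t)$. The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive constants that depend only on the system and may change from line to line. We write $f\asymp g$ if $f/g$ stays between two positive constants as $\tau\to0$.

**Definition 2.1.** A *triggering rule* assigns to each initial state $x_0$ and each locally square integrable $w$ a finite or infinite sequence $0=t_0<t_1<\cdots$ without finite accumulation point. The instants in $[0,t]$ may depend only on $x_0$ and on the restriction of $w$ to $[0,t]$, up to null sets.

Following [4], fix $\varepsilon,Q>0$ and call $(x_0,w)$ *admissible* if $|x_0|\le\varepsilon$, $w\in\mathcal L_2$ and $\|w\|_\infty<Q$.

**Definition 2.2.** Let $\eta\ge0$, and let $\mu\ge 0$ be continuous with $\mu(0)=0$. A rule has *local gain $\gamma$ with bias $(\mu,\eta)$* if, for all admissible pairs and all $T\ge0$,
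$$\int_0^T|z|^2dt\le\gamma^2\int_0^T|w|^2dt+\mu(x_0)+\eta.\tag{2}$$

**Definition 2.3.** Let $\tau>0$ and let $b\ge1$ be an integer. A rule has *budget $(\tau,b)$* if, for all admissible pairs and all $i\le j$,
$$j-i+1\le b+(t_j-t_i)/\tau.\tag{3}$$

This is the average dwell-time condition of [6]. For $b=1$ it says that all inter-event times are at least $\tau$.

### 2.2 Problem Setup

Let $A_c=A+BK$ be Hurwitz, and put $G(s)=H(sI-A_c)^{-1}D$ and $\Gamma=\|G(0)\|$. Let $w_*$ be a unit vector with $|G(0)w_*|=\Gamma$, and define
$$x_*=-A_c^{-1}Dw_*,\qquad \lambda=-A_c^{-T}H^THx_*,\qquad \beta=\lambda^TBKx_*.$$

**Assumption 2.1.** The eigenvalue $\Gamma^2$ of $G(0)^TG(0)$ is simple, $\beta\ne0$, and $\|G(\mathrm j\omega)\|^2\le\Gamma^2-c\min\{\omega^2,1\}$ for all real $\omega$.

Thus $\Gamma$ is the true gain of the continuous-time loop. If $K$ is replaced by $sK$, the derivative of the squared static gain at $s=1$ is $2\beta$. In particular, $\beta<0$ means that stronger feedback lowers the static gain.

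**Assumption 2.2.** The integer $r\ge1$ satisfies $KA^jB=0$ and $KA^jD=0$ for $0\le j\le r-2$.

**Assumption 2.3.** The matrix $KA^{r-1}D$ has rank $m$, and $\begin{bmatrix}A-sI&D\\K&0\end{bmatrix}$ has rank $n+m$ whenever $\operatorname{Re}s\ge0$.

Assumption 2.2 is void for $r=1$. Assumption 2.3 is needed only for the lower bounds. It holds with $r=1$ if $D$ and $K$ have full row rank.

We measure the state along the critical direction $x_*$. Put $\ell=\beta^{-1}\lambda^TBK$, so that $\ell x_*=1$, and
$$y=\ell x,\quad \hat y=y(t_i),\quad \xi=x-yx_*,\quad v=w-yw_*,\quad d^2=|\xi|^2+|v|^2.$$
Then $\ell e=\hat y-y$ and
$$\dot x=A_c\xi+Dv+BKe.\tag{4}$$

**Lemma 2.1.** There are quadratic forms $W(x)$ and $q(\xi,v,f)$ such that every solution of $\dot x=A_cx+Dw+f$ satisfies
$$|z|^2-\Gamma^2|w|^2=-\dot W+2y\lambda^Tf+q(\xi,v,f).\tag{5}$$
For system (1), $f=BKe$ and $2y\lambda^Tf=2\beta y\,\ell e$.

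*Proof.* We have $|Hx_*|=\Gamma$, $A_c^T\lambda=-H^THx_*$, $D^T\lambda=\Gamma^2w_*$ and $\dot x=A_c\xi+Dv+f$. Hence the left side equals $-2y\lambda^T(\dot x-f)+|H\xi|^2-\Gamma^2|v|^2$. The form $W=y^2\lambda^Tx_*+2y\lambda^T\xi$ has derivative $2y\lambda^T\dot x+2\dot y\lambda^T\xi$. So we may take $q=2[\ell(A_c\xi+Dv+f)]\lambda^T\xi+|H\xi|^2-\Gamma^2|v|^2$. ∎

Our problem is to find the least $\gamma$ compatible with a given budget. As in [4], the feedback $K$ and the hold are fixed, and only the rule is designed.

## 3 Lower Bounds on the $\mathcal L_2$-Gain

The first lemma shows that the disturbance can prescribe $y$, whatever the sampling instants are.

**Lemma 3.1.** Let Assumptions 2.1–2.3 hold. Let $\psi$ be smooth with $\psi^{(j)}(0)=0$ for $1\le j<r$, let $x_0=\psi(0)x_*$, and let sampling instants be given. There is a disturbance, depending causally on $\psi$ and the instants, for which $Kx=\psi Kx_*$, and hence $y=\psi$. With $\Xi=|\hat y-y|+\sum_{j=1}^r|y^{(j)}|$, it satisfies
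$$\sup_{[0,T]}d\le C\sup_{[0,T]}\Xi,\qquad\int_0^Td^2\,dt\le C\int_0^T\Xi^2dt\qquad\text{for all }T.\tag{6}$$

**Theorem 3.1.** Let Assumptions 2.1–2.3 hold, and fix $\varepsilon,Q,\mu,\eta$ and $c_0>1/|x_*|$. There is $\kappa\in(0,1/2]$ with the following property. Let $\theta\in(0,1]$, let $N\ge1$ be an integer, and put
$$\delta=(\kappa\theta)^{2r+N}.$$
Suppose a rule satisfies (2) with $\gamma^2=\Gamma^2+\delta$ for all admissible pairs that obey $|w(t)|\le c_0|x(t)|$. Then one such pair produces $N+1$ consecutive instants in $[0,2/\delta]$ whose gaps are all smaller than $\theta$.

If $\beta<0$ and $\eta=0$, the conclusion without the time bound holds with $\kappa$ independent of $\varepsilon$, $Q$ and $\mu$.

The proof uses a staircase. The disturbance holds $y$ slightly on the side of $\hat y$ where $\beta y\,\ell e>0$, so the rule must eventually sample. It answers that sample with a much larger pulse. Ignoring the pulse is costly for the rule, and sampling during it provokes a still larger one.

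**Corollary 3.1.** Under Assumptions 2.1–2.3, a rule with budget $(\tau,b)$, $\tau\le1$, and local gain $\gamma$ with bias $(\mu,\eta)$ satisfies
$$\gamma^2-\Gamma^2>\max\big\{(\kappa\tau/b)^{2r+b},\ (\kappa\tau/2)^{2r+2b}\big\}.$$
In particular, no rule with a positive minimum inter-event time has local gain $\Gamma$, whatever $\varepsilon$, $Q$, $\mu$ and $\eta$ are.

*Proof.* Apply Theorem 3.1 with $(\theta,N)=(\tau/b,b)$ and with $(\theta,N)=(\tau/2,2b)$. In both cases its conclusion violates (3). ∎

Periodic sampling and periodic event-triggered control [7] lose more.

**Theorem 3.2.** Under Assumptions 2.1–2.3, a rule whose instants lie in $\tau\mathbb Z$, $\tau\le1$, and which has local gain $\gamma$ with any bias, satisfies $\gamma^2-\Gamma^2\ge c\tau^{2r}$.

## 4 Attaining the Bounds with Limited Average Sampling Frequency

### 4.1 Triggering Condition and Performance

**Lemma 4.1.** Under Assumption 2.1 there are $\alpha,L>0$ such that, with
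$$g=2\beta\hat y\,\ell e+L|e|^2,\qquad\mathcal E=\int_0^T(d^2+|e|^2)\,dt,$$
every trajectory of (1) satisfies
$$\int_0^T(|z|^2-\Gamma^2|w|^2)\,dt\le C|x_0|^2-\alpha\big(|x(T)|^2+\mathcal E\big)+\int_0^Tg\,dt.\tag{7}$$

Choose $M\ge1$, $0<\tau\le1/(2M)$ and a nondecreasing *capacity* $b(t)\in\{1,2,\dots,\infty\}$. Define the thresholds
$$\delta_k=\tau^{2r}(M\tau)^k\quad(k\ge0),\qquad\delta_\infty=0.$$

*Triggering Condition:* Time is divided into slots, and the rule keeps a number $k$ of tokens. The first slot starts at $t_0=0$ with $k=0$. A slot that starts at time $s$ ends in one of two ways, after which the next slot starts.

1. If $k\ge1$ and $g(t)\ge\delta_k\hat y^2$ for some $t\in[s,s+\tau)$, the state is sampled at the first such $t$ and $k$ decreases by one.
2. Otherwise the slot ends at $s+\tau$ and $k$ is replaced by $\min\{k+1,b(s+\tau)\}$.

When $\hat y=0$, finitely many samples may fall at the same instant. Each uses a token, but together they form one transmission. Note that the threshold decays geometrically while tokens accumulate and rises after every sample.

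**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold. There are $M$ and $C_0$, depending only on the system, such that the following hold for every $\tau\le1/(2M)$, every capacity, every $x_0$ and every locally square integrable $w$.

(i) The instants satisfy $t_i\ge i\tau$, and (3) holds with $b=b(t_i)$.

(ii) For all $T\ge0$,
$$\int_0^T|z|^2dt\le\int_0^T\big(\Gamma^2+4\delta_{b(t)}\big)|w|^2dt+C_0|x_0|^2.$$

(iii) If $w=0$, then $|x(t)|\le C|x_0|$ and $x(t)\to0$.

**Remark 4.1.** With $b\equiv\infty$, the gain $\Gamma$ is kept globally, with $\eta=0$ and without any bound on the disturbance. At most $1+T/\tau$ transmissions occur in $[0,T]$, for every $T$.

### 4.2 Comparison with the Lower Bounds

Part (b) of the next result concerns the finite-horizon question raised in Problem 1-(A) of [4].

**Corollary 4.1.** Let Assumptions 2.1–2.3 hold. Fix $\varepsilon$, $Q$, an integer $b\ge1$ and a bias with $\mu(x_0)\ge C_0|x_0|^2$.

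(a) The infimum $\gamma(\tau,b)$ of the local gains of rules with budget $(\tau,b)$ satisfies
$$\gamma(\tau,b)-\Gamma\asymp\tau^{2r+b}.$$
If $\beta<0$ and $\eta=0$, this remains true when the infimum is also taken over all $\mu$.

(b) If $\eta>0$, the supremum of the horizons $\bar T$ such that a rule of local gain $\Gamma$ can obey (3) on $[0,\bar T]$ is $\asymp\tau^{-(2r+b)}$.

(c) Fix $\tau\le1/(2M)$. Local gain $\Gamma$ with some finite bias is compatible with property (i) of Theorem 4.1 for a capacity $b(t)=O(\log t)$, and for no capacity $b(t)=o(\log t)$.

*Proof.* Part (a) follows from Corollary 3.1, the last sentence of Theorem 3.1, and Theorem 4.1.

For (b), Theorem 3.1 gives $\bar T\le2(\kappa\tau/b)^{-2r-b}$. Conversely, use capacity $b$ on $[0,\bar T]$ and $\infty$ afterwards, with $\bar T=\eta/(4Q^2\delta_b)$.

For (c), the capacity $\lceil2\log_2(2+t)\rceil$ makes $\delta_{b(t)}$ integrable. Conversely, Theorem 3.1 with $\theta=\tau/2$ forces $b(T)\ge N/2$ at $T=2(\kappa\tau/2)^{-2r-N}$, for every $N$. ∎

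## 5 Illustrative Examples

**Example 5.1.** Take $\dot x=u+w$, $z=x$ and $K=-1$. The assumptions hold with $\Gamma=x_*=r=1$ and $\beta=-1$. Restrict the disturbances by $|w|\le c_0|x|$. The robust stability assumption of [4] then holds exactly when $c_0<1$. We claim that *local gain $1$ is compatible with a positive minimum inter-event time if and only if $c_0\le1$.*

Theorem 3.1 excludes $c_0>1$. For $c_0\le1$, sample at the first $t\ge t_i+1/4$ with $|x(t)|\le|x(t_i)|/2$. If $x_0=0$, the state stays at zero. Otherwise assume by symmetry that $\hat x=x(t_i)>0$. Since $\dot x\le|x|-\hat x$, we have $x\le\hat x$. Hence $|\dot x|\le2\hat x$ while $x\ge0$, so the next sample occurs exactly when $x$ reaches $\hat x/2$. Until then,
$$x^2-w^2\le2x(x-w)\le2x(\hat x-w)=-\tfrac{d}{dt}x^2,$$
which proves the claim.

**Example 5.2.** The third example of [4], linearized at the origin with the parameter values simulated there, is
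$$\dot x_1=x_2-10x_1,\qquad\dot x_2=u+w,\qquad z=x_2,\qquad K=[-1\ \ {-1}].$$
Here
$$|G(\mathrm j\omega)|^2=\frac{100+\omega^2}{121+99\omega^2+\omega^4},$$
so Assumption 2.1 holds with $\Gamma=10/11$ and $\beta=-\Gamma^2$. Also $KD=-1$, and the only invariant zero of $(A,D,K)$ is $-11$. The best local gain with minimum inter-event time $\tau$ and $\eta=0$ therefore exceeds $10/11$ by an amount of order $\tau^3$.

**Example 5.3.** For the plant $(d/dt+1)^rz-z=u+w$ with feedback $u=-z$, we have $G(s)=(s+1)^{-r}$ and $\beta=-1$. All assumptions hold, so every value of $r$ occurs.

## 6 Conclusion

For the loops considered here, exact preservation of the gain is compatible with a bounded average sampling frequency, but not with bounded bursts. Each additional sample allowed in a burst improves the loss by exactly one power of $\tau$. These results concern the true gain of a fixed feedback with a zero-order hold. They do not cover redesigned controllers or resonant peaks, and the lower bounds do not cover non-minimum-phase channels.

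## 7 Appendix

### Proof of Lemma 3.1

Put $u_*=Kx_*$ and $\hat\psi=\psi(t_i)$, and apply the input $u=\hat\psi u_*$. Once $Kx=\psi u_*$ is established, this is the input prescribed by (1). With $\xi=x-\psi x_*$ and $v=w-\psi w_*$,
$$\dot\xi=A\xi+Dv+Bu_*(\hat\psi-\psi)-x_*\dot\psi,\qquad\xi(0)=0.\tag{8}$$
Let $P(s)=(s+1)^r$ and $R=KA^{r-1}D$. Let $R^+$ be a right inverse of $R$, let the columns of $J$ span $\ker R$, and put $A_1=A-DR^+KP(A)$.

We first show that $(A_1,DJ)$ is stabilizable. Suppose that $\zeta^*A_1=s\zeta^*$ and $\zeta^*DJ=0$ with $\operatorname{Re}s\ge0$. Then $\zeta^*D=h^*R$ for some $h$, and $\zeta^*(A-sI)=h^*KP(A)$. Write $P(A)=P(s)I+P_1(A)(A-sI)$ with $P_1$ monic of degree $r-1$. The row $\zeta_1^*=\zeta^*-h^*KP_1(A)$ satisfies
$$\zeta_1^*(A-sI)=P(s)h^*K,\qquad\zeta_1^*D=0.$$
Since $P(s)\ne0$, Assumption 2.3 gives $\zeta_1=0$ and $h=0$. Hence $\zeta=0$, and the Hautus test applies.

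There is therefore a matrix $F=-R^+KP(A)+JF_1$ with $A+DF$ Hurwitz. Choose
$$v=F\xi+R^+\Big[\big(P(\tfrac d{dt})\psi-\psi\big)u_*-KA^{r-1}Bu_*(\hat\psi-\psi)\Big].$$
For $1\le j<r$, Assumption 2.2 and $Ax_*+Bu_*+Dw_*=0$ give $KA^jx_*=0$ and $(Kx)^{(j)}=KA^j\xi$. Moreover,
$$(Kx)^{(r)}=KA^r\xi+Rv+KA^{r-1}Bu_*(\hat\psi-\psi).$$
Substituting $v$ yields $P(\tfrac d{dt})(Kx-\psi u_*)=0$ with zero initial data, so $Kx=\psi u_*$.

Since $P(0)=1$, the pair $(\xi,v)$ is the output of a stable linear system with zero initial state and input bounded by $C\Xi$. This gives (6). ∎

### Proof of Theorem 3.1

**Step 1: construction.** Fix a smooth $\varphi:\mathbb R\to[0,2]$ supported in $[0,1]$ with integral one, and let $\chi(s)=\int_{-\infty}^s\varphi$. For a small $\kappa\le1/2$, put $h_j=\kappa^{-1}(\kappa\theta)^{2r+N-j}$ for $0\le j\le N$. Then
$$h_{j-1}=\kappa\theta h_j,\qquad h_j\le\kappa\theta^{2r},\qquad\sum_{l\le j}h_l\le2h_j,\qquad\delta=\kappa h_0.\tag{9}$$
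No constant below depends on $\kappa$, $\theta$ or $N$.

Let $\sigma=-\operatorname{sign}\beta$ and $a=\min\{\varepsilon/|x_*|,Q/4\}$. For the first assertion take $a_0=a$. For the second, where $\sigma=1$, take $a_0\in(0,a]$ with $\mu(a_0x_*)\le a^2$.

A *cluster* is a maximal run of consecutive instants with gaps smaller than $\theta$. The *rank* $\rho_i\ge1$ of $t_i$ is its position in its cluster. The *active interval* of a cluster runs from its first instant until $\theta$ after its last. Active intervals have disjoint interiors, and all other times are called *idle*. Starting from $x_0=a_0x_*$, we use Lemma 3.1 to impose
$$y=a_0\exp(\sigma p),\qquad p(t)=\sum_i\big(h_{\rho_i}\varphi+5h_{\rho_i-1}\chi\big)\Big(\frac{t-t_i}{\theta}\Big).$$

This definition is inductive. Given $t_0,\dots,t_i$, form the disturbance from these instants alone, and let $t_{i+1}$ be the next instant, if any, that the rule produces. Including $t_{i+1}$ does not change the disturbance before $t_{i+1}$. By causality, it does not change $t_0,\dots,t_{i+1}$ either.

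We stop at the first time $T$ of one of the following types, and set $w=0$ afterwards:

- (S1) an instant of rank $N+1$;
- (S2) the end of an active interval at which $y\notin(a_0/2,2a)$;
- (S3) a time $T\ge T_0:=a^2/(a_0^2\delta)$ that is not interior to an active interval.

Then $T\le T_0+N\theta$, which is at most $2/\delta$ if $a_0=a$. Only finitely many instants precede $T$. It remains to show that the pair is allowed by the theorem and that the stop has type (S1).

**Step 2: pointwise estimates.** Let $t\in[t_i,t_{i+1})$ with $t<T$. Put $j=\rho_i$ and $\tilde p=p(t)-p(t_i)$, and let $Y$ be the value of $y$ at the start of the cluster.

The terms of $p$ from earlier clusters are constant. By (9), those of the current cluster have a sum in $[0,9h_j]$, and the $l$-th derivative of this sum is at most $Ch_j\theta^{-l}$ in modulus for $l\le r$. Hence
$$|\tilde p|\le9h_j,\qquad|y-Y|\le CYh_j,\qquad\Xi\le CYh_j\theta^{-r}.\tag{10}$$
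Since $\chi$ is nondecreasing and $0\le\varphi\le2$, the terms of rank below $j$ decrease by at most $4h_{j-1}$ in total. Therefore
$$\tilde p\ge(h_j\varphi+5h_{j-1}\chi)\big((t-t_i)/\theta\big)-4h_{j-1}.\tag{11}$$
At idle times $y$ is constant, $h_0\le\tilde p\le9\kappa$, and $\Xi\le Cy\tilde p$.

For small $\kappa$, the ratio $y/Y$ lies in $[2/3,3/2]$, and the successive values of $Y$ move in the direction $\sigma$. Together with (S2), this gives $a_0/3\le y\le3a$ and $y(s)\le3y(t)$ for $s\le t\le T$. Now (6), (9) and (10) give $d\le C\kappa y$, so
$$|w|\le(1+C\kappa)y,\qquad|x|\ge(|x_*|-C\kappa)y.$$
For small $\kappa$ the pair is thus admissible and obeys $|w|\le c_0|x|$.

**Step 3: accumulated loss.** Suppose the stop is not of type (S1). We have $BKe=BKx_*(\hat y-y)$, $|w|^2\le2y^2+2d^2$ and $|W|\le Ca^2$. By (5) and (6),
$$\int_0^T(|z|^2-\gamma^2|w|^2)\,dt\ge\int_0^T\Phi\,dt-Ca^2,\qquad\Phi=2\beta y(\hat y-y)-C\Xi^2-2\delta y^2.\tag{12}$$
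Since $\hat y=y\exp(-\sigma\tilde p)$, the first term of $\Phi$ is $2|\beta|y^2\tilde p+O(y^2\tilde p^2)$. At idle times, for small $\kappa$, it follows that
$$\Phi\ge|\beta|y^2\tilde p\ge|\beta|\kappa^{-1}\delta y^2.$$

Now let $I$ be the active interval of a cluster of size $k\le N$. It consists of $k$ pieces of length at most $\theta$, one for each rank, and the last has length exactly $\theta$. By (9) and (11),
$$\int_I\tilde p\,dt\ge\theta h_k-4\theta\sum_{j<k}h_j\ge(1-8\kappa)\theta h_k.$$
Since $kh_0\le h_k$, we have $\delta\int_Iy^2dt\le C\kappa Y^2\theta h_k$. By (10), the other terms of $\Phi-2|\beta|Y^2\tilde p$ have an integral of modulus at most
$$CY^2\theta^{1-2r}\sum_{j\le k}h_j^2\le C\kappa Y^2\theta h_k.$$
Thus $\int_I\Phi\,dt\ge|\beta|Y^2\theta h_k$ for small $\kappa$.

On the other hand, the net increase of $p$ over $I$ is only $5\sum_{j<k}h_j\le10\kappa\theta h_k$. So $y^2$ changes by at most $C\kappa Y^2\theta h_k$ between the endpoints of $I$. Summing over active and idle intervals gives
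$$\int_0^T\Phi\,dt\ge\frac c\kappa\Big(|y(T)^2-a_0^2|+\delta\int_0^Ty^2dt\Big).$$
The bracket is at least $3a^2/4$ in case (S2) and at least $a^2/9$ in case (S3). From (2) and (12) we obtain
$$(c/\kappa-C)\,a^2\le\mu(a_0x_*)+\eta.$$
This fails for small $\kappa$. For the second assertion the right side is at most $a^2$, so $\kappa$ depends only on the system and $c_0$. ∎

### Proof of Theorem 3.2

With the same $a$, $\sigma$ and $\varphi$, impose $y=a\exp(\sigma p)$, where $p(t)=h\sum_{i\ge0}\varphi(t/\tau-i)$ and $h=\kappa\tau^{2r}$. Then $\hat y\equiv a$ and $\Xi\le Cah\tau^{-r}$. For small $\kappa$, every truncation of this disturbance is admissible.

Suppose (2) holds with $\gamma^2=\Gamma^2+\delta$, where $\delta=\kappa h$. Inequality (12) applies, and each period contributes at least $(2|\beta|-C\kappa)a^2\tau h$ to $\int\Phi\,dt$. This is positive for a small $\kappa$ depending only on the system. Letting $T\to\infty$ contradicts (2). ∎

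### Proof of Lemma 4.1

Consider $\dot x=A_cx+Dw+f$ on $\mathbb R$, with compactly supported $w,f\in\mathcal L_2$ and $x=0$ in the remote past.

First let $f=0$. Denote by $S(\omega)$ the frequency response from $w$ to $(\xi,v)$. Put $\Pi(\omega)=\Gamma^2I-G(\mathrm j\omega)^*G(\mathrm j\omega)$ and $\bar\omega=\min\{|\omega|,1\}$. Then $c\bar\omega^2I\preceq\Pi(\omega)\preceq\Gamma^2I$, and both $S$ and $\Pi$ differ from their values at zero by at most $C\bar\omega$. The kernel of $\Pi(0)$ is spanned by $w_*$, and $S(0)w_*=0$. Hence $|S(0)\zeta|\le C|\Pi(0)\zeta|$ for all $\zeta$, and
$$|S(\omega)\zeta|^2\le C\big(|\Pi(\omega)\zeta|^2+\bar\omega^2|\zeta|^2\big)\le C\zeta^*\Pi(\omega)\zeta.$$
By Parseval's identity and (5), $\int_{\mathbb R}q\le-c\int_{\mathbb R}d^2$.

A general $f$ changes $(\xi,v)$ by at most $C\|f\|_2$ in $\mathcal L_2$. Since $q$ is a fixed quadratic form, Young's inequality and (5) give
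$$\int_{\mathbb R}(|z|^2-\Gamma^2|w|^2)\,dt\le\int_{\mathbb R}\big(2y\lambda^Tf-cd^2+C|f|^2\big)\,dt.\tag{13}$$

Extend a trajectory of (1) from $[0,T]$ to $\mathbb R$ as follows. Before time $-1$, all signals vanish. On $[-1,0]$ take $x=(1+t)x_0$, $w=0$ and $f=\dot x-A_cx$; this part contributes $O(|x_0|^2)$. After $T$ take $w=f=0$. There $|v|=|y|$, so $|x|\le Cd$ and
$$|x(T)|^2\le2\|A_c\|\int_T^\infty|x|^2dt\le C\int_T^\infty d^2\,dt.$$
On $[0,T]$ we have $2y\lambda^Tf=2\beta\hat y\,\ell e-2\beta(\ell e)^2$ and $|f|\le C|e|$. Thus (13) implies (7) for small $\alpha$ and large $L$. ∎

### Proof of Theorem 4.1

In this proof coincident samples are counted separately. Merging them preserves (i).

Every sample after $t_0$ uses a token, and every token is earned by a full slot of length $\tau$. Moreover, $k\le b(t)$ and a new slot starts at each sample. This proves (i).

For (ii), let $\Lambda\ge1$ be a constant to be chosen. By setting $w=0$ after $T$ and enlarging $T$, we may assume that $T$ is a multiple of $\Lambda\tau$. Put $Z=|x_0|^2+|x(T)|^2+\mathcal E$. We shall bound $\int_0^Tg\,dt$ in terms of $Z$.

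**Step 1: variation of the held value.** On a hold interval, $e$ starts at zero and $|\dot e|\le C(d+|e|)$ by (4). Integrating the derivative of $|e|^2$ and summing over the hold intervals in $[0,T)$ gives
$$\sum\sup|e|^2\le C\mathcal E.\tag{14}$$
At a sample $t_i\in(0,T)$, let $\hat y_-$ and $\hat y_+$ be the old and new held values, and let $e_-$ be the error before the reset. Put $\Delta=\hat y_+-\hat y_-=-\ell e_-$ and
$$\nu_i=(|\hat y_-|+|\hat y_+|)|\Delta|+|e_-|^2,\qquad\mathcal V=\sum_i\nu_i.$$
A sample requires $g\ge0$, that is, $-2\beta\hat y_-\Delta\ge-L|e_-|^2$. Hence
$$2|\beta\hat y_-\Delta|\le-2\beta\hat y_-\Delta+2L|e_-|^2=-\beta(\hat y_+^2-\hat y_-^2)+\beta\Delta^2+2L|e_-|^2.$$
The first term on the right telescopes, and the initial and final values of $\hat y^2$ are at most $CZ$ by (14). Since $\nu_i\le2|\hat y_-\Delta|+C|e_-|^2$, we conclude that
$$\mathcal V\le CZ.\tag{15}$$

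**Step 2: total price of the slots.** Assign to a slot with $k$ tokens the *price* $\tau\delta_k\hat y^2$. Call a slot *saturated* if it runs its full length without increasing $k$. In such a slot $k\ge b(t)\ge1$ throughout. Let $\mathcal S$ be the total price of the unsaturated slots in $[0,T)$. A last slot cut short by $T$ counts as unsaturated.

Consider the potential $\Psi=\tau\hat y^2\sum_{j\ge k}\delta_j$, and note that $\sum_{j\ge0}\delta_j\le2$. A saturated slot leaves $\Psi$ unchanged. A slot that increases $k$ lowers $\Psi$ by exactly its price. The price of a last, incomplete slot is at most the final value of $\Psi$.

If a slot ends with the sample $t_i$, then $\delta_k\hat y_-^2\le g\le C\nu_i$, so its price is at most $C\tau\nu_i$. Since $\tau\delta_{k-1}=\delta_k/M$, the increase of $\Psi$ at this sample is
$$\tau\delta_{k-1}\hat y_-^2+\tau(\hat y_+^2-\hat y_-^2)\sum_{j\ge k-1}\delta_j\le C\nu_i/M+2\tau\nu_i.$$
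Summing, and using (15) and $\tau\le1/M$, we obtain
$$\mathcal S\le2\tau y(0)^2+C\mathcal V/M\le CZ/M.\tag{16}$$

Call a slot *blind* if $k=0$, and let $\mathcal B$ be the union of the blind slots within $[0,T)$. Outside $\mathcal B$ we have $g\le\delta_k\hat y^2$ almost everywhere. With $g^+=\max\{g,0\}$, this gives
$$\int_{[0,T)\setminus\mathcal B}g^+dt\le\mathcal S+\int_0^T\delta_{b(t)}\hat y^2dt.\tag{17}$$

**Step 3: blind slots.** Blind slots start at sampling instants, and their starting points are at least $\tau$ apart. They are unsaturated and have price $\tau^{2r+1}\hat y^2$.

Split $[0,T)$ into half-open blocks $I$ of length $\Lambda\tau$. Let $\mathcal E_I$ and $\mathcal V_I$ be the parts of $\mathcal E$ and $\mathcal V$ that belong to $I$. Let $U=\max_I|\hat y|$, and let $\Omega$ be the oscillation of $\hat y$ on $I$. The variation of $\hat y|\hat y|$ on $I$ is at most $\mathcal V_I$, and for real $s,s'$,
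$$\max\{|s|,|s'|\}\,|s-s'|\le2\big|s|s|-s'|s'|\big|.$$
Hence $U\Omega\le4\mathcal V_I$ and $\Omega^2\le8\mathcal V_I$.

By Assumption 2.2 and (4), $|y^{(r)}|=|\ell A^{r-1}\dot x|\le C(d+|e|)$. Since $\ell e=\hat y-y$, Taylor's formula gives a polynomial $P$ of degree less than $r$ with
$$\sup_I|\ell e-P|\le R_I:=\Omega+C(\Lambda\tau)^{r-1/2}\mathcal E_I^{1/2}.$$
Below, $C_\Lambda$ denotes constants that may also depend on $\Lambda$.

*Case 1: at least $r$ blind slots start in $I$.* At their starting points $e=0$, so $|P|\le R_I$ there. Lagrange interpolation gives $\sup_I|P|\le r\Lambda^{r-1}R_I$. Hence
$$\int_I|\hat y\,\ell e|\,dt\le C_\Lambda\tau UR_I.$$

*Case 2: fewer than $r$ blind slots start in $I$.* Then $\mathcal B\cap I$ has measure at most $r\tau$. Equivalence of norms on polynomials of degree less than $r$, rescaled to $I$, gives
$$\sup_I|\ell e|\le\frac C{\Lambda\tau}\int_I|\ell e|\,dt+CR_I.$$
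Since $U|\ell e|\le|\hat y\,\ell e|+\Omega^2+|\ell e|^2$, it follows that
$$\int_{\mathcal B\cap I}|\hat y\,\ell e|\,dt\le\frac C\Lambda\Big(\int_I|\hat y\,\ell e|\,dt+\mathcal E_I\Big)+C\tau\mathcal V_I+C\tau UR_I.$$

In both cases Young's inequality yields
$$C_\Lambda\tau UR_I\le C_\Lambda\tau\mathcal V_I+\mathcal E_I/\Lambda+C_\Lambda\tau^{2r+1}U^2.$$
If $I$ meets a blind slot with held value $\hat y$, then $U^2\le\hat y^2+\mathcal V_I$. Each blind slot meets at most two blocks. Summing over the blocks that meet $\mathcal B$, we get
$$\int_{\mathcal B}|\hat y\,\ell e|\,dt\le\frac C\Lambda\Big(\int_0^T|\hat y\,\ell e|\,dt+\mathcal E\Big)+C_\Lambda(\tau\mathcal V+\mathcal S).$$
A hold interval contains at most one blind slot, so $\int_{\mathcal B}|e|^2dt\le C\tau\mathcal E$ by (14). Using $g-2\beta\hat y\,\ell e=L|e|^2$ together with (15) and (16), we arrive at
$$\int_{\mathcal B}|g|\,dt\le\frac C\Lambda\int_0^T|g|\,dt+\Big(\frac C\Lambda+\frac{C_\Lambda}M\Big)Z.\tag{18}$$

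**Step 4: conclusion.** Take $\Lambda$ large enough that $C/\Lambda\le1/2$ in (18). We have $g=2g^+-|g|$ and $\delta_{b(t)}\le1/M$. Also $\hat y^2\le2|w|^2+C(d^2+|e|^2)$, because $\hat yw_*=w-v+(\ell e)w_*$. Thus (16)–(18) give
$$\int_0^Tg\,dt\le\Big(\frac C\Lambda+\frac{C_\Lambda}M\Big)Z+4\int_0^T\delta_{b(t)}|w|^2dt.$$
Choose first $\Lambda$ and then $M$ so that the coefficient of $Z$ is at most $\alpha/2$. By (7),
$$\int_0^T|z|^2dt+\frac\alpha2\mathcal E\le\int_0^T\big(\Gamma^2+4\delta_{b(t)}\big)|w|^2dt+C_0|x_0|^2,$$
which proves (ii).

If $w=0$, then $|x|\le Cd$. The last inequality and (4) show that $x$ and $\dot x$ have $\mathcal L_2$ norms at most $C|x_0|$, which proves (iii). ∎
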